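# Efficient Estimation with a Data-Driven Number of Knots in a Joint Model for Multiple Longitudinal Biomarkers and a Time-to-Event Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated biomarkers measured during follow-up are often used to predict a clinical event. Li et al. (2021) link such biomarkers to a Cox model through a latent reduced rank principal component process. They establish consistency and asymptotic normality of the maximum likelihood estimator when the true curves are splines with fixed knots, and leave open the case in which the number of knots is estimated. We treat that case for the same estimator, assuming that the curves have an unknown Hölder smoothness $s>1/2$. With knots chosen by AIC, the curves converge at the rate $n^{-s/(2s+1)}$, and the loss is asymptotically that of the best candidate fit. The same fit gives root-$n$ normal, semiparametrically efficient estimators of all regression, variance and association parameters. After a simple check on the smallest candidates, it also gives an efficient estimator of the cumulative baseline hazard. No undersmoothing is needed. Identifiability and invertibility of the information operator are derived from conditions on the design, with measurements stopping at the event.

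*Key words:* AIC; Dynamic prediction; Joint model; Knot selection; Semiparametric efficiency.

## 1 Introduction

Many clinical studies record several biomarkers at a few irregular visits in order to predict a later event. In the lung transplant study of Li et al. (2021), two strongly correlated chemokines were used to predict chronic allograft dysfunction. Those authors described both biomarkers by one latent trajectory, expanded its mean and principal component curves in B-splines, and chose the number of knots by AIC. Their large sample theory, however, takes the spline basis as fixed and correct. It allows for neither approximation error nor selection, and they pose the data-driven case as an open problem.

Joint models with shared random effects were developed by Wulfsohn and Tsiatis (1997), among others, and Zeng and Cai (2005) gave the likelihood theory for parametric trajectories. The reduced rank model of James et al. (2000) was joined to an event time by Yao (2007). Later functional joint models, such as those of Li, Xiao and Luo (2022) and Xiao et al. (2026), concentrate on methods and computation. The closest theory we know is that of Wong et al. (2022), who combine nonparametric maximum likelihood with a sieve of prescribed size in a latent class joint model. Without an event outcome, Paul and Peng (2009) and He et al. (2024) obtained rates for spline principal components. The loss optimality of AIC in linear regression is due to Shibata (1981). Estimators that are both rate optimal and efficient for functionals were studied by Bickel and Ritov (2003) and Giné and Nickl (2009), and Qiu et al. (2021) gave conditions for efficiency of cross-validated series estimators. We are not aware of a result that covers an estimated number of knots in a joint model.

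The purpose of this paper is to give such a result. We obtain expansions of the likelihood and of the estimator that hold simultaneously for all numbers of knots from $n^{\varepsilon}$ to $n^{1/2-\varepsilon}$, and then apply them to AIC and BIC. Two features of the model need new arguments. First, the estimated baseline hazard is a step function that interacts with a growing number of spline coefficients. Second, biomarkers are seen only in survivors, whose random effects are no longer Gaussian. The identifiability argument of Li et al. (2021) sets the follow-up time to zero while keeping the measurements, which is not possible here. We do not use their theorems.

Section 2.1 describes the model, Section 2.2 states the theorems, and Section 2.3 treats dynamic prediction. Section 3 discusses limitations. Conditions and proofs are in the Appendix.

## 2 MODEL AND ESTIMATION METHODS

### 2.1 The Joint Model

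For subject $i=1,\dots,n$, biomarker $j=1,\dots,J$ and time $t\in[0,\tau]$, let
$$Y_{ij}(t)=X_{ij}(t)^\top\beta_{0j}+\mu_i(t)\beta_{1j}+\epsilon_{ij}(t),\qquad \beta_{11}=1, \tag{1}$$
with independent $N(0,\sigma_j^2)$ errors. The case $J=1$ is allowed. The latent trajectory is
$$\mu_i(t)=\mu(t)+\sum_{\kappa=1}^k f_\kappa(t)\alpha_{i\kappa},\qquad \alpha_i\sim N_k(0,D), \tag{2}$$
where the $f_\kappa$ are orthonormal and $D$ is diagonal. The event time $T_i$ has hazard
$$\lambda_i(t)=\lambda(t)\exp\{Z_i(t)^\top\eta+\gamma\mu_i(t)\}. \tag{3}$$
We observe $\tilde T_i=\min(T_i,C_i)$, $\Delta_i=I(T_i\le C_i)$, the covariates, and the biomarkers at visits up to $\tilde T_i$. Write $\Lambda(t)=\int_0^t\lambda$ and $\phi=(\beta,\sigma^2,D,\eta,\gamma)\in\mathbb R^d$. The true curves $\mu_0,f_{0\kappa}$ have Hölder smoothness $s>1/2$ and need not be splines. Put $s_1=\min(s,1)$.

### 2.2 Estimation and Inference

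Let $\mathcal S_K$ be the splines of order $r\ge s$ on $K$ equal subintervals of $[0,\tau]$. With $\Lambda\{t\}$ the jump of $\Lambda$ at $t$, the likelihood is
$$\prod_{i=1}^n\int f(Y_i\mid\alpha_i)\Big[\Lambda\{\tilde T_i\}e^{Z_i(\tilde T_i)^\top\eta+\gamma\mu_i(\tilde T_i)}\Big]^{\Delta_i}\exp\Big\{-\int_0^{\tilde T_i}e^{Z_i^\top\eta+\gamma\mu_i}d\Lambda\Big\}f(\alpha_i)\,d\alpha_i. \tag{4}$$
Let $(\hat\phi_K,\hat\mu_K,\hat f_K,\hat\Lambda_K)$ be any maximizer over curves in $\mathcal S_K$ and step functions $\Lambda$, subject to the bounds in (C5). This is the estimator of Li et al. (2021). Components are ordered by their variances, and signs are matched to $f_0$.

The candidates are the integers in $\mathcal K=[n^{\varepsilon},n^{1/2-\varepsilon}]$, the largest being $\bar K$. We assume throughout that
$$0<\varepsilon<\frac1{2s+1}<\frac12-\varepsilon. \tag{5}$$
Every $s\in(1/2,r]$ satisfies (5) when $\varepsilon$ is small. For example, cubic splines with $\varepsilon=0.1$ cover all $s\in(3/4,4]$ at once.

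Conditions (C1)–(C5) are given in the Appendix. They ask for a bounded number of visits with a positive density, positive probability of follow-up to $\tau$, regular covariates and baseline hazard, and distinct $D_{\kappa\kappa}$. Define
$$\mathrm{err}_K=\|\hat\phi_K-\phi_0\|+\sup_t|\hat\Lambda_K(t)-\Lambda_0(t)|+\|\hat\mu_K-\mu_0\|_2+\sum_\kappa\|\hat f_{K\kappa}-f_{0\kappa}\|_2 .$$

**Theorem 1.** *Under (C1)–(C5) there is a constant $M$ such that, almost surely for all large $n$, the estimator exists for every $K\in\mathcal K$ and*
$$\mathrm{err}_K\le M\big(\sqrt{K/n}+K^{-s}\big).$$
*The estimated curves converge almost surely, uniformly in $t\in[0,\tau]$ and $K\in\mathcal K$.*

**Theorem 2.** *Assume (C1)–(C5) and fix $\zeta>1/(2s+2s_1)$. Let $\hat K\in\mathcal K$ be any function of the data with $P(\hat K\ge n^\zeta)\to1$. Then $\sqrt n(\hat\phi_{\hat K}-\phi_0,\hat\Lambda_{\hat K}-\Lambda_0)$ converges weakly to a centered Gaussian element of $\mathbb R^d\times l^\infty[0,\tau]$. The estimator is asymptotically linear, with the efficient influence function of the model in which $\mu$, $f$ and $\lambda$ are unknown functions.*

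The limit does not depend on the selection rule. Since $s_1>1/2$, the permitted range includes the rate-optimal order $n^{1/(2s+1)}$.

We next consider rules that do not use $s$ and may select fewer than $n^\zeta$ knots. Up to an additive constant, the number of parameters is $p_K=(k+1)(K+r-1)$. Let
$$\mathrm{IC}(K)=-2\log(\text{maximum of (4)})+\omega_np_K,\qquad 2\le\omega_n\le\log n .$$
AIC has $\omega_n=2$ and BIC has $\omega_n=\log n$. The *plain* rule minimizes IC over $\mathcal K$. The *guarded* rule minimizes it over $K\ge\tilde K$, where $\tilde K$ is the smallest candidate such that
$$\sup_t|\hat\Lambda_K(t)-\hat\Lambda_{\bar K}(t)|\le(\sqrt n\log n)^{-1}\quad\text{for all candidates }K\ge\tilde K .$$
This check adapts a device of Giné and Nickl (2009) for density estimation. Let $\mathcal L_K$ be the squared error of the $K$th fit in the Fisher information norm, with the baseline hazard profiled out; see (A.13).

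**Theorem 3.** *Assume (C1)–(C5), and let $\hat K$ be chosen by either rule.*

*(a) Almost surely, $\mathrm{err}_{\hat K}=O\{(\omega_n/n)^{s/(2s+1)}\}$. For plain AIC, $\mathcal L_{\hat K}/\min_{K\in\mathcal K}\mathcal L_K\to1$ almost surely.*

*(b) $\hat\phi_{\hat K}$ is asymptotically linear and efficient, with the normal limit of Theorem 2.*

*(c) For the guarded rule, the whole conclusion of Theorem 2 holds.*

For AIC the rate in (a) has no logarithmic factor. It is the optimal rate for an $s$-smooth regression function (Stone, 1982).

### 2.3 Dynamic Prediction

For a new patient at risk at $t_1$, let $P(t_2,t_1)$ be the probability of an event by $t_2$, given the covariates and the measurements up to $t_1$. Let $\hat P$ be its plug-in estimate.

**Corollary.** *Under (C1)–(C5), with plain or guarded AIC,*
$$E_{\rm new}\sup_{t_1\le t_2\le\tau}I(\tilde T>t_1)\,|\hat P(t_2,t_1)-P(t_2,t_1)|^2=O(n^{-2s/(2s+1)})\quad\text{a.s.},$$
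*where the expectation is over a new patient from the study population.*

## 3 DISCUSSION

We have shown that the number of knots can be estimated along with the other parameters, at no first-order cost for inference on $\phi$. The smoothness of the curves need not be known.

Our design conditions differ from those of the fixed-knot theory. In particular, visit times must have a density. Some condition of this kind is unavoidable: if visits lie on a fixed finite grid, then $\gamma\mu(t)$ cannot be separated from $\log\lambda(t)$ between grid points.

The results have other limits. The rank $k$ is known, the random effects are Gaussian, and the constants depend on the true distribution. The theorems concern a global maximizer, which an EM algorithm need not find. For plain AIC, we obtain the limit of $\hat\Lambda$ only when Theorem 2 applies. We have not studied the bootstrap or finite-sample behavior.

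## Appendix

### A.1 Conditions and Notation

**(C1)** Subjects are i.i.d. The covariate process $W=(X_1,\dots,X_J,Z)$ is bounded and Lipschitz in $t$, with nonrandom constants. The matrices $\operatorname{Var}X_1(0)$, $\operatorname{Var}Z(0)$ and $EX_j(0)X_j(0)^\top$, $j\ge2$, are nonsingular.

**(C2)** A subject has $N\le n_0$ scheduled visits $U_1,\dots,U_N$, and the biomarkers are recorded at those with $U_l\le\tilde T$. Given $(W,N)$, the visit times have a symmetric density on $[0,\tau]^N$ that is bounded and Lipschitz, uniformly in $W$. For some $c>0$, $P(N\ge2,U_1\in dt_1,U_2\in dt_2\mid W)\ge c\,dt_1dt_2$.

**(C3)** Given $W$, the censoring time $C\le\tau$ is independent of the visits, has a uniformly bounded density on $[0,\tau)$, and satisfies $P(C=\tau\mid W)\ge c$. The design $(W,N,U,C)$, the random effects and the errors are mutually independent. Given all three, $T$ has hazard (3).

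**(C4)** The curves $\mu_0,f_{0\kappa}$ lie in the Hölder class $C^s[0,\tau]$, with $1/2<s\le r$. Also $f_0(0)\ne0$, $D_{11}>\dots>D_{kk}>0$ at the truth, and $\lambda_0$ is positive and Lipschitz.

**(C5)** The maximization restricts $\vartheta=(\beta,\sigma^2,\eta,\gamma)$ to a compact set on which all $\sigma_j^2>0$, and imposes $|\mu(t)|\le B$ and $\sum_\kappa D_{\kappa\kappa}f_\kappa(t)^2\le B$ for all $t$. Zero variances $D_{\kappa\kappa}$ are allowed. The truth is interior to these constraints.

Below, $c$ and $M$ denote small and large positive constants, and $\lesssim$ hides a constant. None depends on $n$ or $K$.

**Reparametrization.** Put $g=D^{1/2}f$ and $u=(\mu,g)$, so that $\mu_i=\mu+g^\top a$ with $a\sim N(0,I_k)$. Let $\nu(dt)=P(\tilde T\in dt,\Delta=1)$, with empirical version $\nu_n$. Put $H(dt)=e^{\gamma\mu(t)}\Lambda(dt)$. We write $H=e^h\nu_n$ for step functions and $H=e^h\nu$ for population laws $P_\psi$, where $\psi=(\vartheta,u,h)$. At the truth,
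$$e^{-h_0(t)}=R_0(t):=E\big[I(\tilde T\ge t)e^{Z(t)^\top\eta_0+\gamma_0g_0(t)^\top a}\big].$$
Both $R_0$ and the density of $\nu$ are positive and lie in $C^{s_1}$. For one observation $O$ and a measure $\nu'$, define
$$\ell(\psi;\nu')=\log E_a\Big[f(Y\mid a)\,e^{\Delta(h+Z^\top\eta+\gamma g^\top a)(\tilde T)}\exp\Big\{-\int_0^{\tilde T}e^{h+Z^\top\eta+\gamma g^\top a}d\nu'\Big\}\Big].$$
Up to a constant, the logarithm of (4) is $nP_n\ell(\psi;\nu_n)$.

The likelihood and the constraints are invariant under orthogonal transformations of $g$. Call $\psi$ *aligned* if $\int gg_0^\top dt$ is symmetric and positive semidefinite. By polar decomposition we may take the estimator $\hat\psi_K$ to be aligned. Let $A\psi$ be the skew part of $\int gg_0^\top dt$, a linear function of $\psi$, and set
$$L_n(\psi)=P_n\ell(\psi;\nu_n)-\tfrac12|A\psi|^2,\qquad L(\psi)=P\ell(\psi;\nu)-\tfrac12|A\psi|^2 .$$
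Then $\hat\psi_K$ also maximizes $L_n$. With $\dot\ell[v]$ the score at $(\psi_0;\nu)$ in direction $v$, we have $L'(\psi_0)=0$ and
$$\mathcal I(v,w):=-L''(\psi_0)[v,w]=P(\dot\ell[v]\dot\ell[w])+\langle Av,Aw\rangle .$$

Write $v=(v_\vartheta,v_\circ)$, where $v_\circ=(v_u,v_h)$ is the functional part. The norm $\|v\|_p$ combines $|v_\vartheta|$ with the $L^p$ norm of $v_\circ$. We abbreviate $\|v\|=\|v\|_2$ and $|v|_{\mathcal I}^2=\mathcal I(v,v)$. Let $\mathcal B=\{\psi:\|\psi\|_\infty\le M,\ \sigma_j^2\ge1/M\}$ for a large $M$.

**Basic bounds.** Let $\mathcal E$ denote a variable of the form $\exp\{M(1+|Y|)\}$, where $Y$ collects the recorded measurements. It has all moments. If $\vartheta$, $u$ and $H(\tau)$ are bounded, the posterior density of $a$ is proportional to $\exp\{-|a|^2/2-V(a)\}$, with $V$ convex and $|\nabla V(0)|\lesssim1+|Y|$. Its mode is therefore $O(1+|Y|)$, and it is sub-Gaussian about the mode. Hence $E(e^{M|a|}\mid O)\le\mathcal E$.

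Derivatives of $\ell$ are sums of posterior cumulants of derivatives of the complete-data log-likelihood. Put
$$|v|_O=|v_\vartheta|+\sum_{U_l\le\tilde T}|v_\circ(U_l)|+\Delta|v_\circ(\tilde T)| .$$
For $\psi\in\mathcal B$ and $\nu'$ of mass at most one, it follows that
$$|\ell'[v]|\le\mathcal E(|v|_O+\nu'|v_\circ|),\qquad |\ell''[v,w]|\le\mathcal E(|v|_O+\|v_\circ\|_{L^2(\nu')})(|w|_O+\|w_\circ\|_{L^2(\nu')}). \tag{A.1}$$
Each further differentiation multiplies either bound by the supremum norm of the new direction. Also $P_\psi(\mathcal E|v|_O^p)\lesssim\|v\|_p^p$ for $p=1,2$. Consequently, on $\mathcal B$,
$$|\mathcal I(v,w)|\lesssim\min(\|v\|\|w\|,\ \|v\|_\infty\|w\|_1),$$
$$|L''(\psi)[v,w]+\mathcal I(v,w)|\lesssim\|v\|\min(\|\psi-\psi_0\|_\infty\|w\|,\ \|\psi-\psi_0\|\|w\|_\infty). \tag{A.2}$$

We use two standard spline facts (de Boor, 2001). The $L^2$-normalized B-splines are a Riesz basis of $\mathcal S_K$, uniformly in $K$. A local, uniformly bounded quasi-interpolant approximates $C^s$ functions with uniform error $O(K^{-s})$ when $s\le r$.

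### A.2 Lemmas

**Lemma 1.** *For aligned $\psi\in\mathcal B$, $L(\psi_0)-L(\psi)\ge c\|\psi-\psi_0\|^2$. For every $v$, $\mathcal I(v,v)\ge c\|v\|^2$.*

**Proof.** Let $d_H$ be the Hellinger distance between $P_\psi$ and $P$, so that $L(\psi_0)-L(\psi)\ge d_H^2$. Write $\delta=\psi-\psi_0$. Appending the whole design to $O$ does not change likelihood ratios. For $t_1,t_2\le t$, consider the moments
$$E_\psi[F\,I(T>t)\mid W],\qquad F\in\{1,\ Y_j(t_1),\ Y_j(t_1)^2,\ Y_j(t_1)Y_{j'}(t_2)\}, \tag{A.3}$$
where $t_1,t_2$ refer to distinct visits. On $\{C=\tau\}$ these are conditional means of observed variables with bounded second moments. By (C2) and (C3), for each $t$ they differ from their true values by $O(d_H)$ in $L^2(dP_W\,dt_1dt_2)$.

*Step 1: reduction to finitely many dimensions.* Take $t=\tau$. Average over $W$ the mean and the between-visit covariance of $Y_1$ given $(T>\tau,W)$. The results are
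$$EX_1(t_1)^\top\beta_{01}+\mu(t_1)+g(t_1)^\top\bar a_\psi\qquad\text{and}\qquad g(t_1)^\top\Sigma_\psi g(t_2).$$
Here $\bar a_\psi$ and $\Sigma_\psi$ are the averaged conditional mean and covariance of $a$. They are bounded. Also $\Sigma_\psi\succeq cI_k$, because the conditional density of $a$ is bounded below on the unit ball. Since $P_\psi(T>\tau\mid W)\ge c$, both displayed functions are within $O(d_H)$ of their true values in $L^2$.

Define $G:\mathbb R^k\to L^2$ by $Gx=g^\top\Sigma_\psi^{1/2}x$, so that $\|GG^*-G_0G_0^*\|\lesssim d_H$. For small $d_H$, Weyl's inequality gives $G^*G\succeq cI_k$. Let $P^\perp$ project off the span $\mathcal G$ of the components of $g_0$. Then $P^\perp G=P^\perp(GG^*-G_0G_0^*)G(G^*G)^{-1}=O(d_H)$. Therefore
$$\sum_\kappa\operatorname{dist}(\delta_{g_\kappa},\mathcal G)+\operatorname{dist}(\delta_\mu+EX_1^\top\delta_{\beta_{01}},\mathcal G)\lesssim d_H. \tag{A.4}$$

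The observed event times have $\nu$-density $e^hR_\psi$, where $R_\psi$ is the analogue of $R_0$ under $P_\psi$. It is bounded above and below, and
$$|R_\psi(t)-R_0(t)|\lesssim|\delta_\vartheta|+|\delta_g(t)|+\int_0^t(|\delta_g|+|\delta_h|).$$
As $\|e^hR_\psi-1\|_2\lesssim d_H$, Gronwall's inequality gives
$$\|\delta_h\|_2\lesssim d_H+|\delta_\vartheta|+\|\delta_u\|_2. \tag{A.5}$$

Suppose the first assertion fails. Then there are aligned $\psi_n$ with $d_n=\|\psi_n-\psi_0\|>0$ and $d_H/d_n\to0$. By (A.4) and (A.5), along a subsequence $(\vartheta_n-\vartheta_0,u_n-u_0)/d_n$ converges in norm to some $(v_\vartheta,v_u)\neq0$. This limit makes the left side of (A.4) zero, so $v_u$ is continuous. We may assume that $d_n$ converges.

*Step 2: the case $\lim d_n>0$.* Along a further subsequence, $e^{h_n}$ converges weakly-$*$ and $u_n$ converges almost everywhere. The density of $O$ is the product of $e^{\Delta h_n(\tilde T)}$ and a factor that converges in $L^1$. We thus obtain an aligned $\psi$ with $P_\psi=P$, continuous $u$, and $(\vartheta,u)\ne(\vartheta_0,u_0)$. By continuity, the moments (A.3) agree for almost every $W$ and all $t_1,t_2\le t$.

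Let $t\downarrow0$. The quantities
$$\beta_{1j}\beta_{1j'}|g(0)|^2,\qquad \beta_{1j}^2|g(0)|^2+\sigma_j^2,\qquad X_j(0)^\top\beta_{0j}+\beta_{1j}\mu(0)$$
then equal their true values. By (C1) and $g_0(0)\ne0$, so do $\beta$ and $\sigma^2$. By Step 1, $\mu=\mu_0+g_0^\top a_0$ and $g=\Omega^\top g_0$ for a vector $a_0$ and an invertible matrix $\Omega$. Hence $P_\psi$ is also the law of the model with curves $u_0$, latent distribution $N(a_0,\Omega\Omega^\top)$, and $H$ replaced by $\tilde H=e^{-\gamma g_0^\top a_0}H$.

Let $\pi_t$ be the projection onto $\operatorname{span}\{g_0(t'):t'\le t\}$. It is constant on the intervals $(\tau_{l-1},\tau_l]$ of a finite partition of $(0,\tau]$, and $\pi_\tau=I_k$. Let $p_t$ be the log density ratio of $\pi_ta$ under the two latent distributions. It is a polynomial of degree at most two in $\pi_ta$. Let $S_t$ and $S_{0t}$ be the two survival functions given $(a,W)$, which depend on $a$ only through $\pi_ta$. With $a\sim N(0,I_k)$, equality of the moments gives
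$$E[F(e^{p_t}S_t-S_{0t})\mid W]=0 \tag{A.6}$$
for all polynomials $F$ of degree at most two in $\pi_ta$.

We use induction on $l$. Suppose $S_t=S_{0t}$ for $t\le\tau_{l-1}$, which is trivial for $l=1$. Take $F=p=p_{\tau_l}$ and let $t\downarrow\tau_{l-1}$. Then $E[p(e^p-1)S_{0,\tau_{l-1}}\mid W]=0$, so $p=0$.

When $l=1$, put $\xi=g_0(0)^\top a$. As $t\downarrow0$,
$$\frac{E[\xi(1-S_t)\mid W]}{E[1-S_t\mid W]}\to\gamma|g_0(0)|^2,\qquad E[1-S_t\mid W]\sim\tilde H(t)e^{Z(0)^\top\eta}Ee^{\gamma\xi}.$$
The first limit gives $\gamma=\gamma_0$. The second shows that $Z(0)^\top(\eta-\eta_0)$ is nonrandom, so $\eta=\eta_0$.

For any $l$, differentiate (A.6) in $t$ with $F=1$ and apply Gronwall's inequality as in (A.5). This gives $\tilde H=H_0$ on $[0,\tau_l]$ and completes the induction. Thus $p_\tau=0$, so $a_0=0$ and $\Omega$ is orthogonal. Alignment forces $\Omega=I_k$, a contradiction.

*Step 3: the case $d_n\to0$.* Pass to a subsequence on which $(h_n-h_0)/d_n$ converges weakly in $L^2$ to $v_h$. For bounded $F$, (A.1) gives $(P_{\psi_n}-P)F=P(F\dot\ell[\psi_n-\psi_0])+O(d_n^2)$. Hence $\dot\ell[v]=0$, and $Av=0$ by alignment. In particular, the derivatives of all moments (A.3) in direction $v$ vanish.

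Letting $t\downarrow0$ as in Step 2 gives $v_\beta=0$ and $v_{\sigma^2}=0$. Then $v_\mu=g_0^\top a_0$ and $v_g=\Omega^\top g_0$ for some $a_0$ and $\Omega$. This is equivalent to perturbing the latent distribution with score $p=a_0^\top a+a^\top\Omega a-\operatorname{tr}\Omega$, and the log hazard by
$$z(t)=\tilde v_h(t)+Z(t)^\top v_\eta+v_\gamma g_0(t)^\top a,\qquad \tilde v_h=v_h-\gamma_0g_0^\top a_0 .$$
Put $p_t=E(p\mid\pi_ta)$ and $d\mathcal A=-d\log S_{0t}$. For the same polynomials $F$ as before,
$$E\Big[FS_{0t}\Big\{p_t-\int_0^tz\,d\mathcal A\Big\}\,\Big|\,W\Big]=0 .$$
Suppose $z=0$ on $[0,\tau_{l-1}]$. Taking $F=p_{\tau_l}$ and $t\downarrow\tau_{l-1}$ gives $p_{\tau_l}=0$. Differentiating in $t$ with $F=1$ then gives
$$|\tilde v_h(t)|\lesssim|v_\eta|+|v_\gamma|+\int_0^t|\tilde v_h|\quad\text{for almost all }t\le\tau_l .$$
So $\tilde v_h$ is bounded on $[0,\tau_l]$, and it vanishes there if $v_\eta=0$ and $v_\gamma=0$.

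For $l=1$, divide the identity by $H_0(t)$ and let $t\downarrow0$. With the nonrandom numbers $c_t=\int_0^t\tilde v_h\,dH_0/H_0(t)$, we get
$$E[Fe^{\gamma_0\xi}\{c_t+Z(0)^\top v_\eta+v_\gamma\xi\}\mid W]\to0 .$$
The choice $F=\xi-\gamma_0|g_0(0)|^2$ gives $v_\gamma=0$, and $F=1$ then gives $v_\eta=0$. By induction $p=0$, so $a_0=0$ and $\Omega$ is skew. Now $Av=0$ reads $\Omega D+D\Omega=0$, so $\Omega=0$. This contradicts $(v_\vartheta,v_u)\ne0$ and proves the first assertion.

For bounded $v$ with $Av=0$, apply the first assertion to $\psi_0+xv$ and let $x\to0$. This proves the second assertion for such $v$, and by density whenever $Av=0$. A general $v$ is the sum of such a direction and a *rotation direction* $v_g=\Omega^\top g_0$, with $\Omega$ skew and $|\Omega|\lesssim|Av|$. Rotation directions have zero score, so the assertion follows. ∎

Let $\mathcal V_K$ be the space of directions with $v_u\in\mathcal S_K^{k+1}$ and arbitrary $v_\vartheta$ and $v_h\in L^2$. Let $\Pi_K$ be the $\mathcal I$-orthogonal projection onto $\mathcal V_K$.

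**Lemma 2.** *We have $\mathcal I(v,w)=\int w_\circ^\top Qv_\circ\,dt+\langle\mathcal Tv,w\rangle$, where $Q\in C^{s_1}$, $Q(t)\succeq cI$, and*
$$\|\mathcal Tv\|_\infty\lesssim\|v\|_1,\qquad \|(\mathcal Tv)_\circ\|_{C^{s_1}}\lesssim\|v\|_\infty .$$
*Moreover, $\|\Pi_Kv\|_\infty\lesssim\|v\|_\infty$.*

**Proof.** The score has the form
$$\dot\ell[v]=\Gamma_0^\top v_\vartheta+\sum_{U_l\le\tilde T}\Gamma_l^\top v_\circ(U_l)+\Delta\Gamma_*^\top v_\circ(\tilde T)-\int_0^{\tilde T}\Gamma(t)^\top v_\circ(t)\,dt,$$
where the coefficients are posterior means bounded by $\mathcal E$. In $P(\dot\ell[v]\dot\ell[w])$, the terms that evaluate $v$ and $w$ at the same visit, or both at the event time, define $Q$. In every other term the time arguments have a bounded joint density, even after weighting by $\mathcal E$. These terms and $\langle Av,Aw\rangle$ define $\mathcal T$, and the first bound follows.

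To prove Hölder continuity, move the time at which $w$ is evaluated from $t$ to $t'$. Hold fixed $W$, $N$, $C$, $a$, the errors, and all other times. The event that another visit, event or censoring time lies between $t$ and $t'$ has weight $O(|t-t'|)$. Off this event, the set of recorded visits is unchanged. The density of the moved time, the measurements, the coefficients $\Gamma$ and the integral up to $\tilde T$ each change by at most $|t-t'|^{s_1}$ times a variable with all moments. In the terms defining $\mathcal T$, the arguments of $v$ do not move. This proves both Hölder statements. Testing Lemma 1 on directions supported in shrinking intervals gives $Q\succeq cI$.

Let $w=\Pi_Kv$, so that $\|w\|\lesssim\|v\|$. Then $w_\circ$ is the $Q$-weighted $L^2$ projection of $z=v_\circ+Q^{-1}\{\mathcal T(v-w)\}_\circ$, and $\|z\|_\infty\lesssim\|v\|_\infty$. Since the $h$ coordinate is unrestricted,
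$$w_h=z_h+Q_{hh}^{-1}Q_{hu}(z_u-w_u),$$
and $w_u$ is the spline projection of $z_u$ with weight $Q_{uu}-Q_{uh}Q_{hh}^{-1}Q_{hu}$. The Gram matrix of the normalized B-splines in this weight has fixed bandwidth and eigenvalues in $[c,M]$. The entries of its inverse therefore decay geometrically away from the diagonal, with constants independent of $K$ (Demko et al., 1984). Hence $\|w_u\|_\infty\lesssim\|z\|_\infty$. ∎

**Consequences of Lemma 2.** The bias $b_K=\Pi_K\psi_0-\psi_0$ satisfies $\|b_K\|_\infty\lesssim K^{-s}$.

Let $\chi(\psi)$ be a coordinate of $\phi$, or $\Lambda(t)=\int_0^te^{h-\gamma\mu}d\nu$. Near $\psi_0$ in $\mathcal B$, we have $\chi(\psi_0+v)=\chi(\psi_0)+\dot\chi[v]+O(\|v\|^2)$. For $D_{\kappa\kappa}$, which is a simple eigenvalue of $\int gg^\top$, the derivative is $2\int g_{0\kappa}v_{g_\kappa}$. For $\Lambda(t)$ it is $\int_0^t(v_h-\gamma_0v_\mu-v_\gamma\mu_0)\,d\Lambda_0$.

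Define $w_\chi$ by $\mathcal I(w_\chi,\cdot)=\dot\chi$. Since $\dot\chi$ vanishes on rotation directions, $Aw_\chi=0$. Thus $P(\dot\ell[w_\chi]\dot\ell[v])=\dot\chi[v]$ for all $v$. Smooth directions are dense, so $\dot\ell[w_\chi]$ is the efficient influence function (van der Vaart, 1998, Section 25.3).

Solve the defining equation for the term containing $Q$. Lemma 2 shows that $w_\chi$ is bounded, and that it lies in $C^{s_1}$ for coordinates of $\phi$. For $\chi=\Lambda(t)$,
$$w_\chi=1_{[0,t]}\bar w+z_t,\qquad \|z_t-z_{t'}\|_\infty\lesssim|t-t'|^{1/2}, \tag{A.7}$$
with $\bar w$ fixed and with $\bar w$ and $z_t$ bounded in $C^{s_1}$. Consequently $\|w_\chi-\Pi_Kw_\chi\|\lesssim K^{-1/2}$, which improves to $K^{-s_1}$ for coordinates of $\phi$. In all cases $w_\chi$ is within $O(K^{-s_1})$ of $\mathcal V_K$ in $L^1$. As usual in sieve theory (Shen, 1997), the bias is a product of two approximation errors: since $b_K\perp\mathcal V_K$,
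$$|\dot\chi[b_K]|=|\mathcal I(w_\chi,b_K)|\lesssim K^{-s-s_1}. \tag{A.8}$$

Finally, define $\mathcal Jw$ by $\mathcal I(w,(0,0,y))=\int y\,\mathcal Jw\,d\nu$. For $w=\Pi_Kw_\chi$, this function is zero for coordinates of $\phi$ and equals $1_{[0,t]}e^{h_0-\gamma_0\mu_0}$ for $\Lambda(t)$.

**Probability notation.** An event holds *with high probability* if its complement has probability $O(n^{-x})$ for every $x$. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le n^xX'$ with high probability for each fixed $x>0$, simultaneously over the indices displayed. Such statements survive unions over polynomially many cases. Note that $\max_i\mathcal E_i\prec1$.

Fix $\zeta$ as in Theorem 2, and put
$$\iota=\min(\varepsilon/2,\ s\zeta-1/4)>0,\qquad m=n^{1/2+\iota},\qquad \rho=\sqrt{m/n},\qquad \|v\|_*=\|v\|+\rho\|v\|_\infty .$$
Then $\rho\sqrt{\bar K}\le n^{-\varepsilon/4}$. Define
$$R_n(t;\psi)=P_n\big[I(\tilde T\ge t)E_\psi(e^{Z(t)^\top\eta+\gamma g(t)^\top a}\mid O)\big],$$
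with the posterior computed under $\nu_n$. Then $L_n'(\psi)[(0,0,y)]=\int y(1-e^hR_n)\,d\nu_n$.

**Lemma 3.** *Let $\mathcal W\ni\psi_0$ be a nonrandom linear space of bounded directions, of dimension $O(m)$. Uniformly over $\psi\in\mathcal W\cap\mathcal B$, $v,w\in\mathcal W$ and $t$:*

1. $(P_n-P)|v|_O\prec\rho\|v\|_*$, *and hence* $\nu_n|v_\circ|\le P_n|v|_O\prec\|v\|_*$;
2. $(L_n'-L')(\psi)[v]\prec\rho\|v\|_*$ *and* $(L_n''-L'')(\psi)[v,w]\prec\rho\|v\|_*\|w\|_\infty$;
3. $\int_0^t(e^{h-\gamma\mu}-e^{h_0-\gamma_0\mu_0})\,d(\nu_n-\nu)\prec\rho\|\psi-\psi_0\|_*$;
4. $R_n(t;\psi_0)-R_0(t)\prec n^{-1/2}$.

*For each nonrandom bounded $w$,*

5. $L_n'(\psi_0)[w]=P_n\dot\ell[w]-(\nu_n-\nu)\mathcal Jw+O_\prec(\|w\|_\infty/n)$.

**Proof.** Normalize $\|v\|_\infty=\|w\|_\infty=1$. Consider functions $|F|\le\mathcal E$ that are $\mathcal E$-Lipschitz in a parameter ranging over a bounded set of dimension $O(m)$. A supremum-norm net of mesh $n^{-2}$ has $\exp\{O(m\log n)\}$ points. Truncating $\mathcal E$ at a small power of $n$ and applying Bernstein's inequality gives, uniformly,
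$$(P_n-P)F\prec\rho(PF^2)^{1/2}+\rho^2 .$$
By (A.1), this proves part 1, and part 2 with $\nu$ in place of $\nu_n$ inside $\ell$. It also proves part 3: apply it to the derivative in $\psi$, use a grid of mesh $1/n$ for $t$, and integrate along the segment from $\psi_0$ to $\psi$.

It remains to replace $\nu$ by $\nu_n$ inside $\ell$. For subject $i$, the measure enters only through integrals over $[0,\tilde T_i]$. Each integrand is $e^{h+Z_i^\top\eta+\gamma g^\top a}$, times a polynomial in $a$ with bounded coefficients, times at most one coordinate of $v$ and at most one of $w$.

Condition on $O_i$ and apply the preceding bound to the other $n-1$ subjects. To make it uniform in $a$, divide by $e^{M|a|}$ with $M$ large and use a net on $|a|\le n$; outside this ball the quotient is exponentially small. Each integral against $\nu_n-\nu$ is then $\prec\rho e^{M|a|}$, with an extra factor $\|v\|_*$ if it contains $v$. The integrals against $\nu$ and $\nu_n$ obey the same bounds without the factor $\rho$.

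Differentiate along $\nu+x(\nu_n-\nu)$, $0\le x\le1$. Each resulting term contains exactly one integral against $\nu_n-\nu$. The change in $\ell'[v]$ or $\ell''[v,w]$ is therefore $\prec\rho(|v|_{O_i}+\|v\|_*)$. Averaging over $i$ and using part 1 proves part 2.

When $\psi=\psi_0$ and $w$ is fixed, the nets have polynomial size, so $\rho$ can be replaced by $n^{-1/2}$. Bernstein's inequality on a grid in $t$ then gives part 4.

For part 5, expand to second order in $x$. The remainder is $\prec1/n$. The linear term is $-\int P_nj(t,\cdot)\,d(\nu_n-\nu)(t)$ for a function $|j|\le\mathcal E$. Perturbing $\nu$ by $y\nu$ has the same effect on $\ell'[w]$ as perturbing $h$ by $y$, so $Pj(t,\cdot)=\mathcal Jw(t)$. Replacing $P_n$ by $P$ leaves a degenerate V-statistic of order two whose kernel has all moments. In the expansion of its $2p$th moment, every subject index must occur at least twice. That moment is therefore $O(n^{-2p})$, and the statistic is $\prec1/n$. ∎

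**Lemma 4.** *With high probability, for all $K\in\mathcal K$, a maximizer exists and every maximizer lies in $\mathcal B$, where we define $\hat h_K(t)=-\log R_n(t;\hat\psi_K)$ for all $t$. There is a function $\check h_K$ with $\|\check h_K-\hat h_K\|_\infty\prec1/m$ that is piecewise polynomial of fixed degree on a nonrandom partition into $O(m)$ cells.*

**Proof.** We first use the rescaling argument of Murphy (1994) and Zeng and Cai (2005). Write $H=e^x\bar H$ with $\bar H(\tau)=1$ and $x>0$, and omit the common factors $\bar H\{\tilde T\}^\Delta$. At $\bar H$, a subject's likelihood is at least $\exp\{-M(1+|Y|^2)\}$, as is seen by integrating over $|a|\le1$. At $H$, the inequality $e^{-y}\le(p/y)^p$ bounds it by $M_p\exp\{x\Delta-pxI(\tilde T=\tau)\}$, for any $p\ge1$. Thus $H$ can do as well as $\bar H$ only if
$$x\{pP_nI(\tilde T=\tau)-1\}\le\log M_p+MP_n(1+|Y|^2).$$
Taking $p=4/P(\tilde T=\tau)$ bounds $H(\tau)$ by a constant with high probability. Existence follows by compactness. The score equations for the jumps give $e^{\hat h}R_n=1$ at the event times.

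Write $R_n(t;\hat\psi_K)=\Phi_n(t,\hat g(t))$, where
$$\Phi_n(t,x)=P_n\big[I(\tilde T\ge t)e^{Z(t)^\top\hat\eta}E_{\hat\psi}(e^{\hat\gamma x^\top a}\mid O)\big].$$
For bounded $x$, the posterior moment bound and Jensen's inequality give $P_n\{I(\tilde T=\tau)/\mathcal E\}\le\Phi_n\le P_n\mathcal E$. So $c\le\Phi_n\le M$ with high probability, and $\hat h$ is bounded. The $x$-derivatives of any fixed order are bounded in the same way.

Split each knot interval into $\lceil m/K\rceil$ equal cells. Since $Z$ is Lipschitz and $\tilde T$ has a bounded density on $[0,\tau)$, freezing the first argument of $\Phi_n$ within a cell causes an error $\prec1/m$. Markov's inequality for polynomials gives $|\hat g^{(q)}|\lesssim K^q$ on each knot interval. The frozen function $-\log\Phi_n(t_0,\hat g(t))$ thus has $q$th derivative $O(K^q)$. Its Taylor polynomial has error $O\{(K/m)^q\}$, which is $O(1/m)$ for $q\ge1/\varepsilon$. ∎

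### A.3 Proofs of Theorems

Let $\check\psi_K$ be $\hat\psi_K$ with $\hat h_K$ replaced by $\check h_K$, and put $\delta_K=\check\psi_K-\psi_0$. Stationarity in $h$ and (A.1) give
$$L_n(\hat\psi_K)-L_n(\check\psi_K)\prec m^{-2}=o(1/n).$$

Let $\mathcal V_0$ consist of the directions $(0,0,y)$, and let $\mathcal V_K^e$ be its $\mathcal I$-orthogonal complement in $\mathcal V_K$. This complement has dimension $p_K+O(1)$. For $x\in\mathcal V_K^e$ or $x=b_K$ we have $\mathcal Jx=0$, so Lemma 2 gives $\|x_h\|_\infty\lesssim\|x_u\|_\infty+\|x\|$. In particular, $\|x\|_\infty\lesssim\sqrt K\|x\|$ on $\mathcal V_K^e$.

We apply Lemma 3 to the space $\mathcal W$ spanned by the Euclidean and spline directions, the piecewise polynomials of Lemma 4, $\mathcal V_K^e$, $\psi_0$, $b_K$ and one vector $\Pi_Kw_\chi$. We also apply it to sums of two such spaces. For $\chi=\Lambda(t)$ we take $t$ in a grid of mesh $n^{-2}$. Only polynomially many spaces occur, so all the bounds below hold simultaneously in $K$ and $\chi$.

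**Proof of Theorem 1.**

*Step 1: a preliminary rate.* By Taylor's formula and Lemma 3(2), uniformly over $\psi_0+v\in\mathcal W\cap\mathcal B$,
$$(L_n-L)(\psi_0+v)-(L_n-L)(\psi_0)\prec\rho(\|v\|+\rho).$$
The point $\psi_0+b_K$ is feasible, and $L(\psi_0)-L(\psi_0+b_K)\lesssim K^{-2s}$. Comparing it with $\check\psi_K$ and using Lemma 1 gives $\|\delta_K\|\prec\rho+K^{-s}$.

*Step 2: the supremum norm.* Let $v=\delta_K$, and let $K'$ be a multiple of $K$. On each of $K'$ equal intervals, $v_u$ is a polynomial plus $O(K'^{-s})$. Hence
$$\|v_u\|_\infty\lesssim\sqrt{K'}\|v\|+K'^{-s}.$$
For $\psi,\psi'\in\mathcal B$, differentiation gives $R_n(t;\psi)-R_n(t;\psi')\prec|g(t)-g'(t)|+P_n|\psi-\psi'|_O$. Use $\hat h=-\log R_n$ and Lemma 3(1) and (4), and absorb the term $\rho\|v\|_\infty$. This yields
$$\|v\|_\infty\prec\|v_u\|_\infty+\|v\|+n^{-1/2}.$$
Take first $K'=K$ and use Step 1. Then take $K'\in[\bar K,2\bar K]$ and use (5). We obtain
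$$\|v\|_\infty\prec\min\big\{n^{-c},\ \sqrt{\bar K}(\|v\|+n^{-1/2})\big\},\qquad\text{and so}\qquad\|v\|_*\prec\|v\|+n^{-1/2}. \tag{A.9}$$
The same argument proves (A.9) for $v=\check\psi_{2K}-\check\psi_K$. It also holds for $v=b_K$, by the bound on the $h$ component noted above.

In particular, $\hat\psi_K$ is interior to the constraints, and $L_n'(\hat\psi_K)$ vanishes on bounded directions in $\mathcal V_K$. By (A.1) and Lemma 3(1),
$$L_n'(\check\psi_K)[w]\prec\|w\|_*/m\qquad(w\in\mathcal W\cap\mathcal V_K). \tag{A.10}$$

*Step 3: a sharp expansion.* Let $v\in\mathcal W\cap(b_K+\mathcal V_K)$ satisfy (A.9). By (A.2), Lemma 3(2) and $\rho\sqrt{\bar K}\le n^{-\varepsilon/4}$,
$$L_n(\psi_0+v)-L_n(\psi_0)=L_n'(\psi_0)[v]-\tfrac12|v|_{\mathcal I}^2+O_\prec\{n^{-c}(\|v\|^2+1/n)\}.$$
Decompose $v=b_K+x+y$ orthogonally, with $x\in\mathcal V_K^e$ and $y\in\mathcal V_0$. We treat the three parts in turn.

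- Lemma 3(5) and Bernstein's inequality give $L_n'(\psi_0)[b_K]\prec n^{-1/2}\|b_K\|+1/n$.
- Applying Lemma 3(5) to an orthonormal basis of $\mathcal V_K^e$ gives $L_n'(\psi_0)[x]=P_n\dot\ell[x]+O_\prec(K\|x\|/n)$.
- Lemma 3(1) and (4) give $L_n'(\psi_0)[y]\prec n^{-1/2}\|y\|_*\prec n^{-1/2}(\|v\|+n^{-1/2})$.

Let $\hat x_K\in\mathcal V_K^e$ represent the functional $P_n\dot\ell$ on that space. Since $K\ge n^\varepsilon$, completing the square gives
$$2\{L_n(\psi_0+v)-L_n(\psi_0)\}=|\hat x_K|_{\mathcal I}^2-|b_K|_{\mathcal I}^2-|v-b_K-\hat x_K|_{\mathcal I}^2+O_\prec\{n^{-c}(\|v\|^2+K/n)\}. \tag{A.11}$$

The vector $n\hat x_K$ is a sum of $n$ i.i.d. centered vectors of norm at most $\mathcal E\sqrt K$. Their covariance is at most the identity and has trace $p_K+O(1)$, because $A$ has bounded rank. For the norm $S$ of such a sum with summands bounded by $b$, Talagrand's (1996) inequality states that
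$$P(|S-ES|>x)\le M\exp[-x^2/\{M(n+bES+bx)\}].$$
Truncate $\mathcal E$ at a small power of $n$. As $K\le\sqrt n$, we get $S-ES\prec\sqrt n$. Since $ES^2=n\{p_K+O(1)\}$, it follows that $|\hat x_K|_{\mathcal I}=\sqrt{p_K/n}+O_\prec(n^{-1/2})$.

The direction $b_K+\hat x_K$ is therefore feasible and satisfies (A.9). Compare it with $\delta_K$ in (A.11). With $r_K=|b_K|_{\mathcal I}^2+p_K/n$, we obtain
$$|\delta_K-b_K-\hat x_K|_{\mathcal I}^2\prec n^{-c}r_K,\qquad 2\{L_n(\hat\psi_K)-L_n(\psi_0)\}=\frac{p_K}n-|b_K|_{\mathcal I}^2+O_\prec(n^{-c}r_K). \tag{A.12}$$
Hence $\|\delta_K\|^2\lesssim r_K\lesssim K/n+K^{-2s}$ with high probability. Since $b_K+\hat x_K\perp\mathcal V_0$, we also have
$$\mathcal L_K:=\min_{y\in\mathcal V_0}|\delta_K+y|_{\mathcal I}^2=r_K\{1+O_\prec(n^{-c})\}. \tag{A.13}$$

The matrix $\int\hat g\hat g^\top$ is within $O(\|\delta_K\|)$ of the true $D$, whose eigenvalues are simple. Diagonalizing it transfers the $L^2$ and uniform bounds to $\hat D$ and $\hat f$. Lemma 3(3) gives, uniformly in $t$,
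$$\hat\Lambda_K(t)=\int_0^te^{\check h-\hat\gamma\hat\mu}d\nu+\int_0^te^{h_0-\gamma_0\mu_0}d(\nu_n-\nu)+O_\prec(\rho\|\delta_K\|_*+1/m). \tag{A.14}$$
The second integral is $\prec n^{-1/2}$. Thus $\mathrm{err}_K\lesssim\sqrt{r_K}$ with high probability. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 2.** For $K\ge n^\zeta$ we have $\|\delta_K\|\lesssim n^{-1/4-\iota}$ with high probability. Take $w=\Pi_Kw_\chi$, which is bounded by Lemma 2. Expand (A.10) about $\psi_0$, using (A.2), (A.9) and Lemma 3(2):
$$\mathcal I(\delta_K,w)=L_n'(\psi_0)[w]+O_\prec(\|\delta_K\|^2+\rho\|\delta_K\|_*+1/m).$$
The remainder is $\prec n^{-1/2-\iota/2}$. Since $b_K\perp w$ and $\delta_K-b_K\in\mathcal V_K$, the left side equals $\dot\chi[\delta_K]-\dot\chi[b_K]$. By Lemma 3(5),
$$\dot\chi[\delta_K]+(\nu_n-\nu)\mathcal Jw=P_n\dot\ell[w]+\dot\chi[b_K]+O_\prec(n^{-1/2-\iota/2}).$$

Up to the same error, the left side is $\hat\chi_K-\chi(\psi_0)$. For $\Lambda(t)$ this follows from (A.14) and the formula for $\mathcal Jw$. Bernstein's inequality gives $P_n\dot\ell[w-w_\chi]\prec(nK)^{-1/2}$. Also $\zeta(s+s_1)>1/2$, so (A.8) yields
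$$\hat\chi_K-\chi(\psi_0)=P_n\dot\ell[w_\chi]+O_\prec(n^{-1/2-c}), \tag{A.15}$$
simultaneously for all candidates $K\ge n^\zeta$.

It remains to pass from the grid to all $t$. By (A.7) and (A.1), the oscillation of $\dot\ell[w_{\Lambda(t)}]$ over an interval $\mathsf J$ is at most
$$\mathcal E\Big\{|\mathsf J|^{1/2}+\sum_lI(U_l\in\mathsf J)+\Delta I(\tilde T\in\mathsf J)\Big\}.$$
On the grid cells, the empirical mean of this bound is $\prec1/n$. Since $\hat\Lambda_K$ is monotone and $\Lambda_0$ is Lipschitz, (A.15) holds uniformly in $t$.

The same bound has $L^2(P)$ norm $O(|\mathsf J|^{1/2})$. The influence functions therefore have polynomial bracketing numbers and form a Donsker class (van der Vaart, 1998, Theorem 19.5). Substituting $K=\hat K$ in (A.15) proves the theorem. ∎

**Proof of Theorem 3.** Choose $\zeta$ with $\max\{\varepsilon,1/(2s+2s_1)\}<\zeta<1/(2s+1)$, and let $K^*=\lceil(n/\omega_n)^{1/(2s+1)}\rceil$. By (A.15), with high probability $\tilde K\le\lceil n^\zeta\rceil\le K^*$. So $K^*$ is available to both rules.

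(a) By (A.12), uniformly in $K$ and up to a term that does not depend on $K$,
$$\mathrm{IC}(K)=\{n|b_K|_{\mathcal I}^2+(\omega_n-1)p_K\}\{1+O_\prec(n^{-c})\}.$$
Comparison with $K^*$ gives $r_{\hat K}\lesssim(\omega_n/n)^{2s/(2s+1)}$, which proves the rate. For $\omega_n=2$, the leading term is $nr_K$, and (A.13) gives the ratio statement. The Borel–Cantelli lemma makes both statements almost sure.

(b) The selected $\hat K$ may be smaller than $n^\zeta$. We therefore compare its fit with a chain of finer fits, in the spirit of Lepski (1990). Let $K_j=2^j\hat K$ for $j=0,\dots,j^*$, where $\bar K/2<K_{j^*}\le\bar K$. Put $v_j=\check\psi_{K_j}-\check\psi_{K_{j-1}}$.

The spline spaces are nested and $\mathrm{IC}(\hat K)\le\mathrm{IC}(K_j)$, so
$$L_n(\hat\psi_{K_j})-L_n(\hat\psi_{K_{j-1}})\le L_n(\hat\psi_{K_j})-L_n(\hat\psi_{\hat K})\le\frac{\omega_np_{K_j}}{2n}.$$
Expand $L_n$ about $\check\psi_{K_j}$. By (A.2), (A.9), (A.10) and Lemmas 1 and 3(2), the left side is at least $c\|v_j\|^2-O_\prec(1/n)$. Hence $\|v_j\|\prec\sqrt{K_j/n}$.

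Let $\chi$ be a coordinate of $\phi$, and take $w=\Pi_{K_{j-1}}w_\chi$. Equation (A.10) applies to this $w$ at both $K_{j-1}$ and $K_j$. Subtracting the two equations gives
$$\mathcal I(v_j,w)\prec\frac1m+\rho\|v_j\|_*+\|v_j\|\big(\|\delta_{K_j}\|+\|\delta_{K_{j-1}}\|\big)\prec n^{-1/2-c}+\frac{K_j}n+n^{-1/2}K_j^{1/2-s}.$$
In addition,
$$\mathcal I(v_j,w_\chi-w)\prec n^{-1/2}K_j^{1/2-s_1}.$$
Since $s_1>1/2$ and $n^\varepsilon\le K_j\le n^{1/2-\varepsilon}$, we conclude that $\dot\chi[v_j]=\mathcal I(v_j,w_\chi)\prec n^{-1/2-c}$.

There are $O(\log n)$ terms in the chain. By part (a) and Theorem 1, the quadratic remainders of $\chi$ at its two ends are $\prec n^{-1/2-c}$. Thus $\hat\chi_{\hat K}-\hat\chi_{K_{j^*}}\prec n^{-1/2-c}$. As $K_{j^*}\ge n^\zeta$, (A.15) proves (b).

(c) By construction, $\sup_t|\hat\Lambda_{\hat K}-\hat\Lambda_{\bar K}|=o(n^{-1/2})$. Combine this with (A.15) at $\bar K$ and with (b). ∎

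**Proof of the Corollary.** The prediction is the posterior mean of $1-\exp\{-\int_{t_1}^{t_2}e^{h+Z^\top\eta+\gamma g^\top a}d\nu'\}$, given the data censored at $t_1$. As in (A.1), its derivative in direction $v$ is at most $\mathcal E(|v|_O+\nu'|v_\circ|)$.

At $\psi_0$, replacing $\nu$ by $\nu_n$ changes it by $\mathcal E\,O_\prec(n^{-1/2})$, as in the proof of Lemma 3. Integration by parts makes this bound uniform over the new patient's Lipschitz path $Z$. With $\delta=\delta_{\hat K}$, Lemma 3(1) and (A.9) now bound the prediction error by
$$\mathcal E\{|\delta|_O+\|\delta\|+O_\prec(n^{-1/2})\},$$
uniformly in $t_1$ and $t_2$. Square this bound, average over the new patient, and use the bound on $r_{\hat K}$ from the proof of Theorem 3(a). ∎
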